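\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{\vartheta}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{The Synthetic Control Method with an Unknown Link: Non-Negativity, Pretreatment Fit and Interpolation Bias}
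\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the outcome is nonlinear, a synthetic control that fits well before the treatment is commonly suspected of hiding an interpolation bias. We study outcomes whose mean is an unknown function, the link, of an interactive fixed effects index. We assume that the pretreatment coefficients vary over a possibly small cube, and that the pretreatment distribution of the treated unit's index, given the coefficients, covers its posttreatment distribution with a margin.
We show that for all non-negative weights, the root mean squared posttreatment bias is at most a constant times the pretreatment misfit, even if the coefficients leave their pretreatment support. The constant depends neither on the number of control units nor on the link, which need not be monotonic or continuous. For a given degree of overlap it grows quadratically in the posttreatment coefficients, and this order is sharp.
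The inequality yields an oracle bound for the original, unpenalised estimator. It fails with negative weights: there are smooth increasing links for which unrestricted least squares fits at nearly the parametric rate, while its bias decays more slowly than any given power of the number of control units.
\end{abstract}

\section{Introduction}

The synthetic control method \citep{adh2010} predicts the untreated outcome of a treated unit by a convex combination of control units. Its justification is that, in a linear factor model, weights that fit well before the treatment cannot have a large bias afterwards. For nonlinear outcomes, users are warned that a good fit may conceal an interpolation bias \citep{adh2010,abadie2021}.
\cite{tian2023} formalises this concern by passing the factor model through an unknown monotonic link. That paper relaxes the non-negativity restriction, penalises distant control units, and gives conditions for asymptotic unbiasedness under which the synthetic control uses nearest neighbours from a pool that grows faster than exponentially in the number of pretreatment periods.
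The present paper extends the original justification to every link and every number of control units, under conditions on the time effects.

We first prove a bound on the bias that is uniform over links. It needs two conditions. Before the treatment, the coefficients on the predictors must vary over some cube, and the common intercept must vary separately from them. After the treatment, the index of the treated unit must stay inside its pretreatment range by a margin, in the sense of a bounded density ratio. The posttreatment coefficients may lie far outside the cube.
For all non-negative weights, the root mean squared bias is then at most a constant times the pretreatment misfit. The misfit also bounds the aggregate and the pairwise matching discrepancies in the unobserved predictors, multiplied by the slope and the curvature of the link respectively.
A second bound, for bounded monotonic links and log-concave coefficients, integrates over all levels of the index. It allows unit fixed effects, and its constant is a universal multiple of the square of the leverage that appears in the linear case.

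We then apply the first bound to the original estimator. Its posttreatment mean squared error, apart from the treated unit's own shock, is at most a constant times the sum of a sampling error and the best trade-off between misfit and variance available to any convex weights. No penalty or tuning parameter is involved. For smooth links and randomly drawn control units that surround the treated unit, this error vanishes however slowly the number of control units grows, as long as the sampling error vanishes.

Finally, we show that the non-negativity restriction is responsible for these results. We construct designs with smooth increasing links, $J$ control units and a long pretreatment period, in which the original estimator has mean squared error $O(J^{-4/5})$. Without the restriction, the squared misfit improves to $J^{-1+\epsilon}$ while the mean squared bias exceeds $J^{-\epsilon}$, and a ridge penalty does not help. The bound is restored by a pairwise term like that of \cite{tian2023}, applied to the negative weights alone.

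For linear factor models, the bias under imperfect fit is studied by \cite{bfr2021}, \cite{fp2021} and \cite{ferman2021}, and \cite{spruk2026} bounds it by the misfit times a leverage. \cite{al2021} and \cite{kellogg2021} modify the estimator to limit interpolation bias. \cite{chen2023} gives guarantees without an outcome model, on average over the treatment date. \cite{feng2023} and \cite{dhz2025} allow more general nonlinear factor models than ours, but use different estimators and need smoothness and many control units close to the treated unit.
Extrapolation inequalities are known for polynomials \citep{kzz2024} and exponential sums \citep{nazarov1994}, with constants that grow at least exponentially in the degree or the number of terms. To our knowledge, no earlier bound on the synthetic control bias outside the pretreatment support is uniform over links and control units.
The idea that positivity turns accuracy on some test functions into accuracy on others goes back to \cite{korovkin1953}. Our proof uses the $\dbar$ method of \cite{hormander1967} for dividing entire functions, whose connection with local deconvolution is developed by \cite{by1983}. What is new is a set of lower bounds that makes this division uniform over all non-negative weights, with no loss of derivatives.

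Section \ref{sec_scm} describes the model and the role of the restriction. Section \ref{sec_link} states the bounds and their consequences, Section \ref{sec_neg} treats negative weights, and Section \ref{sec_con} closes with some limitations. All proofs are in Appendix \ref{sec_proof}.

\section{The Synthetic Control Method}\label{sec_scm}

\subsection{Overview}

There are $N$ units and $T$ periods. Unit 1 is treated after period $T_0$, and the $J=N-1$ control units $j=2,\dots,N$ are never treated. We wish to estimate $\tau_{1t}=Y_{1t}^1-Y_{1t}^0$ for some $t>T_0$. The fixed vector $\bH_i\in\R^d$ collects the observed and unobserved predictors of unit $i$. Their coefficients $\bt_t\in\R^d$ and the common intercept $\delta_t$ are random and unobserved.

\begin{assume}\label{as_model}
The untreated potential outcomes have finite second moments and satisfy
\begin{equation}
Y_{it}^0=G\left(\delta_t+\bH_i'\bt_t\right)+u_{it},
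\end{equation}
where the link $G$ is measurable and bounded on bounded sets. Conditional on the whole path of $(\delta_t,\bt_t)$, the $u_{it}$ are independent across $i$ and $t$, with mean zero and variance at most $\bar\sigma^2$. Also, $\sigma_i^2=T_0^{-1}\sum_{t\le T_0}\E u_{it}^2\ge\underline\sigma^2>0$ for all $i$.
\end{assume}

\begin{remark}
\cite{tian2023} considers $Y_{it}^0=F(\delta_t+\bH_i'\bt_t+\varepsilon_{it})$, for which $G(x)=\E F(x+\varepsilon_{it})$, and requires $F$ to be strictly monotonic and $G$ to be smooth. Neither is required here, so binary, count and censored outcomes are allowed.
\end{remark}

Let $\bD_j=\bH_j-\bH_1$, and let $D>0$ satisfy $\Vert\bD_j\Vert\le D$ for all $j$. We call $x_t=\delta_t+\bH_1'\bt_t$ the \emph{level} of the treated unit. For weights $w=(w_2,\dots,w_N)$, define
\begin{equation}
R_w(x,\bt)=\sum_jw_j\left[G\left(x+\bD_j'\bt\right)-G(x)\right].
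\end{equation}
If the weights add up to one, the estimator $\hat\tau_{1t}(w)=Y_{1t}-\sum_jw_jY_{jt}$ satisfies
\begin{equation}\label{eq_error}
\hat\tau_{1t}(w)-\tau_{1t}=u_{1t}-\sum_jw_ju_{jt}-R_w(x_t,\bt_t).
\end{equation}
Up to sign, $R_w(x_t,\bt_t)$ is thus the bias conditional on the time effects. Its pretreatment counterpart is the \emph{misfit}
\begin{equation}
M(w)=\left[\frac1{T_0}\sum_{t\le T_0}\E R_w(x_t,\bt_t)^2\right]^{1/2}.
\end{equation}
The expectation holds $w$ fixed. For estimated weights, $M(w)$ means this function evaluated at the estimate.

Let $\mathcal W$ be the set of non-negative weights that add up to one. The original synthetic control weights $\hat w$, obtained by matching on all pretreatment outcomes, minimise
$$\hat Q(w)=\frac1{T_0}\sum_{t\le T_0}\Big(Y_{1t}-\sum_jw_jY_{jt}\Big)^2$$
over $\mathcal W$. For fixed weights that add up to one,
\begin{equation}\label{eq_Q}
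\E\hat Q(w)=M(w)^2+\sigma_1^2+\sum_j\sigma_j^2w_j^2,
\end{equation}
so the misfit is the systematic part of the pretreatment root mean squared prediction error.

\subsection{Discussion}\label{sec_discuss}

When the link is linear, $R_w$ is linear in $\bt$, and the misfit bounds the bias as soon as the pretreatment coefficients have full rank. This is not enough for a nonlinear link. Let $d=1$ and $G(x)=e^x$, and place weights $1/(1+e)$ and $e/(1+e)$ on two control units with $\Delta_2=1$ and $\Delta_3=-1$. If $\theta_t=1$ in all pretreatment periods, the misfit is zero. If $\theta_t=2$ afterwards, the bias is $(e+e^{-1}-2)e^{x_t}$, which exceeds the mean untreated outcome. The coefficients must therefore vary before the treatment.

Some overlap in the levels is also needed, since the link may be linear over the pretreatment range and curved elsewhere.

To see why these two requirements can suffice, take $G(x)=\sin(\omega x)$. Then
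$$R_w(x,\bt)=\im\Big[e^{i\omega x}\sum_jw_j\big(e^{i\omega\bD_j'\bt}-1\big)\Big].$$
The real part of the sum is $-\sum_jw_j[1-\cos(\omega\bD_j'\bt)]$. With non-negative weights its terms share one sign, so the errors contributed by different control units cannot cancel, whatever the frequency $\omega$. With negative weights they can cancel almost exactly on the pretreatment support and reappear outside it. A general link is a superposition of such waves. The main difficulty is that the data may reveal the link on a bounded interval only, where the waves cannot be separated.

\section{The Synthetic Control Method with an Unknown Link}\label{sec_link}

The following assumption replaces the usual rank condition.

\begin{assume}\label{as_pre}
There are a cube $B\subset\R^d$ of volume $|B|>0$ and a measurable function $p\ge0$ such that, for all measurable $f\ge0$,
$$\frac1{T_0}\sum_{t\le T_0}\E f(x_t,\bt_t)\ge\frac1{|B|}\int_B\int_\R f(x,\bt)\,p(x)\,dx\,d\bt.$$
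\end{assume}

We say that a measurable function $q\ge0$ has \emph{overlap} $(\kappa,a)$ if
\begin{equation}
q(x)\le\kappa\,p(x')\quad\text{whenever}\quad|x-x'|\le a,
\end{equation}
and we write $\Vert f\Vert_q^2=\int|f(x)|^2q(x)\,dx$. The leading case is that $q$ is the density of the posttreatment level.

\begin{remark}\label{rem_ex}
The cube can be small and can lie anywhere. Stationarity is not required. If $p$ is bounded away from zero on an interval, any bounded $q$ supported in that interval at distance more than $a$ from its ends has overlap $(\kappa,a)$ for some $\kappa$.
Alternatively, let $\delta_t$ be a bounded deterministic sequence plus i.i.d.\ logistic, Laplace or Student $t$ shocks of any scale. Let the $\bt_t$ be bounded and independent of these shocks, with an average pretreatment density that is bounded below on $B$. The density of the shocks has a Lipschitz logarithm, so the conditional density of $x_t$ lies between two multiples $p$ and $q$ of it. Overlap then holds for every margin $a$, with a $\kappa$ that depends on $a$.
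\end{remark}

Our main result says that, for non-negative weights, the misfit controls the bias at all values of the coefficients. It also controls the matching discrepancies in the underlying predictors, through the following measures of the slope and the curvature of the link:
$$S_1=\frac1D\sup_{|h|\le D}\Vert G(\cdot+h)-G\Vert_q,\qquad S_2=\frac1{D^2}\sup_{|h|\le D}\Vert G(\cdot+h)-2G+G(\cdot-h)\Vert_q.$$

\begin{theorem}\label{thm_main}
There are constants $C_B$ and $L_B$, depending only on the cube $B$, such that the following holds under Assumptions \ref{as_model} and \ref{as_pre}. For all non-negative weights $w$, all $\bt\in\R^d$ and every $q$ with overlap $\left(\kappa,(L_B+\Vert\bt\Vert)D\right)$,
\begin{align}
\Vert R_w(\cdot,\bt)\Vert_q&\le C_B\sqrt\kappa\,\left(1+\Vert\bt\Vert\right)^2M(w),\label{eq_main}\\
S_1\Big\Vert\sum_jw_j\bD_j\Big\Vert+S_2\sum_jw_j\Vert\bD_j\Vert^2&\le C_B\sqrt\kappa\,M(w).\label{eq_pair}
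\end{align}
\end{theorem}

\begin{remark}
The constants are the same for all links, all numbers of control units and all positions of these units within distance $D$. No near neighbours are needed. Overlap is required of one scalar, the level, and not of the $d$ coefficients. When $\bt$ lies outside the pretreatment support, the pretreatment and posttreatment distributions are mutually singular, so \eqref{eq_main} does not follow from a change of measure.
\end{remark}

\begin{remark}
The dependence on $\bt$ is sharp in both places. Suppose that the pretreatment coefficients lie in $B$, and let $K$ bound their norm. With $G(x)=x^2$ and equal weights on $\bD_j=\pm D\bt/\Vert\bt\Vert$, the bias is $D^2\Vert\bt\Vert^2$ and $M(w)\le D^2K^2$, while uniform densities on long nested intervals give $\kappa=3$. Hence the exponent 2 cannot be lowered. Next, suppose that the pretreatment levels are at most $b$, and take $G(x)=\max(x-b-KD,0)$ and a single control unit with $\bD_2=D\bt/\Vert\bt\Vert$. The misfit is zero, but the bias is positive at all levels above $b-(\Vert\bt\Vert-K)D$. Hence a margin of at least $(\Vert\bt\Vert-K)D$ is necessary.
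\end{remark}

\begin{remark}
\cite{tian2023} argues that the pairwise matching discrepancies should matter more, relative to the aggregate discrepancy, the more nonlinear the outcome is. Inequality \eqref{eq_pair} shows that, under the non-negativity restriction, the pretreatment fit already penalises both. It does so in the unobserved predictors, with multipliers set by the link.
This also gives a bound without posttreatment overlap. Let $G$ have bounded first and second derivatives, and suppose that it is not affine on some interval on which a function $q$ with overlap $(\kappa,L_BD)$ is positive. Then $S_1,S_2>0$, and Taylor's theorem and \eqref{eq_pair} give, at \emph{every} $x$ and $\bt$,
$$|R_w(x,\bt)|\le C_B\sqrt\kappa\left(\frac{\sup|G'|}{S_1}\Vert\bt\Vert+\frac{\sup|G''|}{2S_2}\Vert\bt\Vert^2\right)M(w).$$
\end{remark}

Assumption \ref{as_pre} excludes coefficients that are exactly constant, such as the coefficient on a unit fixed effect, and $C_B$ may grow with $d$. Both restrictions disappear if the bias and the misfit are integrated over all levels.

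\begin{theorem}\label{thm_flat}
Let $P$ be a log-concave distribution on $\R^d$ with mean $\bar\bt$ and a possibly singular covariance matrix $\Omega$. For $\bt-\bar\bt$ in the range of $\Omega$, define the leverage $\ell\ge1$ by $\ell^2=1+(\bt-\bar\bt)'\Omega^+(\bt-\bar\bt)$, where $\Omega^+$ is the pseudoinverse. There is a universal constant $C_0$ such that, for every bounded monotonic link and all non-negative weights,
$$\left[\int_\R R_w(x,\bt)^2dx\right]^{1/2}\le C_0\,\ell^2\left[\int\!\!\int_\R R_w(x,\bv)^2\,dx\,dP(\bv)\right]^{1/2}.$$
\end{theorem}

\begin{remark}
For a linear link, the bias is at most $\ell$ times its root mean square under $P$ \citep[cf.][Proposition 1]{spruk2026}. In Theorem \ref{thm_flat}, an unknown link squares the leverage, and the number of predictors plays no further role.
To relate the right-hand side to $M(w)$, let $P$ have bounded support and let $G$ be constant on each side of a bounded interval, as for a binary outcome with bounded latent shocks. The integrand then vanishes for $x$ outside a bounded interval. If Assumption \ref{as_pre} holds with $P$ in place of the uniform distribution on $B$, and $p\ge p_0>0$ on that interval, the double integral is at most $M(w)^2/p_0$.
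\end{remark}

We now turn to estimated weights and fix a posttreatment period $t$.

\begin{assume}\label{as_post}
$\Vert\bt_t\Vert\le\bar K$. Conditional on $\bt_t$ and the pretreatment outcomes, $x_t$ has a density bounded by a non-random function $q$ with overlap $\left(\kappa,(L_B+\bar K)D\right)$.
\end{assume}

Any break in the coefficients within the ball of radius $\bar K$ is allowed. We measure the worst-case risk of a set of weights by
$$\mathcal R(w)=\sup_{\Vert\bt\Vert\le\bar K}\Vert R_w(\cdot,\bt)\Vert_q^2+\bar\sigma^2\Vert w\Vert^2,$$
which leaves out the unpredictable shock $u_{1t}$. The sampling error is $\rho=\E\hat\rho$, where
$$\hat\rho=\max_{j,k}\big|\hat\Gamma_{jk}-\E\hat\Gamma_{jk}\big|,\qquad\hat\Gamma_{jk}=\frac1{T_0}\sum_{t'\le T_0}(Y_{jt'}-Y_{1t'})(Y_{kt'}-Y_{1t'}).$$
With independent periods and bounded differences between units, Hoeffding's inequality gives $\rho=O(\sqrt{\log N/T_0})$. For fixed $J$, stationarity and ergodicity give $\rho\to0$.

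\begin{theorem}\label{thm_est}
Let Assumptions \ref{as_model}, \ref{as_pre} and \ref{as_post} hold, and set $C^*=\max\{C_B^2\kappa(1+\bar K)^4,\ \bar\sigma^2/\underline\sigma^2\}$.
\begin{enumerate}[label=\arabic*)]
\item Any weights $w\in\mathcal W$ computed from the pretreatment outcomes satisfy
$$\E R_w(x_t,\bt_t)^2\le C^*\left[\E\hat Q(w)-\sigma_1^2+\rho\right].$$
\item The original synthetic control estimator $\hat\tau_{1t}=\hat\tau_{1t}(\hat w)$ satisfies
$$\E\left(\hat\tau_{1t}-\tau_{1t}-u_{1t}\right)^2\le\E\mathcal R(\hat w)\le C^*\Big[\min_{w\in\mathcal W}\left\{M(w)^2+\bar\sigma^2\Vert w\Vert^2\right\}+2\rho\Big].$$
\item If, in each pretreatment period, the coefficients also have norm at most $\bar K$ and the density of the level given the coefficients is also bounded by $q$, then
$$\E\mathcal R(\hat w)\le C^*\Big[\inf_{w\in\mathcal W}\mathcal R(w)+2\rho\Big].$$
\end{enumerate}
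\end{theorem}

\begin{remark}
The first part is a nonlinear counterpart of the bias bound of \cite{adh2010}. It holds for every $J$ and does not assume a perfect fit. In the third part, the infimum is the risk of an oracle who knows the link and all the unobserved predictors. Under its conditions, no penalised version of the method with weights in $\mathcal W$ can improve $\mathcal R$ by more than a constant factor and the sampling error, for any link and any pool of control units. The comparison does not extend to estimators that fit a model for the link.
\end{remark}

\begin{corollary}\label{cor_rate}
Let $\bH_2,\dots,\bH_N$ be i.i.d., independent of the time effects, with a density bounded away from zero near $\bH_1$. Conditional on them, let Assumptions \ref{as_model}--\ref{as_post} hold with $G$, $B$, $D$ and all constants fixed as $J$ and $T_0$ grow, and let the coefficients have norm at most $\bar K$ in all periods. With $\rho$ averaged over the control units, $\E(\hat\tau_{1t}-\tau_{1t}-u_{1t})^2$ is
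\begin{enumerate}[label=\arabic*)]
\item $O(J^{-1}+\rho)$ if $G$ is affine;
\item $O(J^{-4/(d+4)}+\rho)$ if $G$ has bounded first and second derivatives;
\item $O(J^{-1/(d+1)}+\rho)$ if $G$ is bounded and monotonic, and the pretreatment levels have uniformly bounded densities.
\end{enumerate}
\end{corollary}

\begin{remark}
In each case the original estimator is asymptotically unbiased if $J\to\infty$ and $\rho\to0$. This should be compared with the faster than exponential growth of $J$ in \cite{tian2023}. The two sets of assumptions are not nested, because that paper imposes only a rank condition on the coefficients.
\end{remark}

\section{The Synthetic Control Method with Negative Weights}\label{sec_neg}

Following \cite{di2016}, many methods drop the non-negativity restriction to improve the fit. Let $\tilde w$ minimise $\hat Q(w)+b\Vert w\Vert^2$ subject only to the adding-up restriction, where $b\ge0$ may depend on the pretreatment outcomes in any way.

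\begin{theorem}\label{thm_neg}
Fix an integer $l\ge2$ and $\epsilon\in(0,1)$. For even $J$ and any $T_0\ge J^3$, there are designs with $d=1$ and $Y_{it}^0=F(\delta_t+H_i\theta_t+\varepsilon_{it})$ that satisfy Assumptions \ref{as_model}--\ref{as_post} with constants not depending on $J$. The function $F$ depends on $J$, but $\frac12\le F'\le\frac32$ and its derivatives of orders $2,\dots,l$ are bounded by $\frac12$. As $J\to\infty$,
\begin{enumerate}[label=\arabic*)]
\item the original estimator has $\E(\hat\tau_{1t}-\tau_{1t}-u_{1t})^2=O(J^{-4/5})$;
\item for every choice of $b$, $\E R_{\tilde w}(x_t,\theta_t)^2\ge J^{-\epsilon}$ for all large $J$;
\item for $b=0$, $M(\tilde w)^2\le J^{-1+\epsilon}$ with probability approaching one.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof exhibits weights whose ratio of root mean squared bias to misfit is at least $J^{1/2-\epsilon}$, so \eqref{eq_main} fails without the restriction. A cap on the total negative weight does not restore it. Indeed, if we add a control unit with $\bD_j=0$ and move a fraction of every weight to it, the bias, the misfit and the negative weights all shrink by the same factor.
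\end{remark}

A bound can be recovered by charging each negative weight for its pairwise matching discrepancy. Let $w_j^-=\max(-w_j,0)$ and $d_j^2=T_0^{-1}\sum_{t\le T_0}\E(Y_{jt}-Y_{1t})^2$.

\begin{corollary}\label{cor_neg}
Under the conditions of Theorem \ref{thm_main}, weights of arbitrary sign satisfy
$$\Vert R_w(\cdot,\bt)\Vert_q\le C_B\sqrt\kappa\,(1+\Vert\bt\Vert)^2\Big[M(w)+2\sum_jw_j^-d_j\Big].$$
\end{corollary}

\begin{remark}
The last term is a population version of the weighted $L_1$ penalty of \cite{tian2023}, restricted to the negative weights. The corollary therefore supports such a penalty for every link once the restriction is dropped, and shows that the bound does not require it on the positive weights.
\end{remark}

\section{Conclusion}\label{sec_con}

We have shown that, when the coefficients vary before the treatment and the levels overlap, the pretreatment misfit of non-negative weights bounds their posttreatment bias uniformly over links and pools of control units. Negative weights can lose this property entirely. The non-negativity restriction, usually presented as a safeguard against extrapolation, thus also makes interpolation bias show up in the pretreatment fit.
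Our constants are not sharp enough to be used for confidence intervals, and exactly constant coefficients are covered only by the integrated bound of Theorem \ref{thm_flat}.

\begin{appendices}

\section{Proofs}\label{sec_proof}

We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ for the Fourier transform, and define
$$\Psi(\by)=\sum_jw_j\big(e^{i\bD_j'\by}-1\big),\qquad\by\in\mathbb C^d.$$
We use three standard results. First, linear images of log-concave vectors are log-concave, and a log-concave variable with mean zero and variance one has density at most one and a universally bounded fourth moment \citep[Section 5]{lv2007}. Second, by the Paley--Wiener theorem, an entire function that is $O(e^{a|z|})$ and square integrable on $\R$ is the Fourier transform of a function supported in $[-a,a]$ \citep[Theorem 19.3]{rudin1987}. Third, $1/(\pi z)$ is a fundamental solution of the Cauchy--Riemann operator $\dbar$, and a distribution annihilated by $\dbar$ is a holomorphic function \citep[Sections 3.1 and 4.4]{hormander1990}.

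\begin{lemma}\label{lem_cos}
There is a universal $c_0>0$ such that, if $\bv$ is log-concave with covariance $\Omega$, then $\E[1-\cos(\by'\bv)]\ge c_0\min(1,\by'\Omega\by)$ for all $\by\in\R^d$.
\end{lemma}

\begin{proof}
Let $\varsigma^2=\by'\Omega\by>0$, and write $\by'\bv=a+\varsigma\xi$ with $\xi$ standardised. Put $\eta=\min(1,\varsigma)/24$. The values $\xi\in[-2,2]$ for which $a+\varsigma\xi$ is within $\eta$ of $2\pi\mathbb Z$ lie in at most $\varsigma+2$ intervals of length $2\eta/\varsigma$, so they have probability at most $1/4$. Also $\Pr(|\xi|>2)\le1/4$. Hence $1-\cos(\by'\bv)\ge2\eta^2/\pi^2$ with probability at least $1/2$.
\end{proof}

\subsection*{Notation and lemmas for Theorem \ref{thm_main}}

Dividing $x$ and the $\bD_j$ by $D$, and rescaling $G$, $p$ and $q$ accordingly, we may take $D=1$. Both inequalities are homogeneous in $w$, so we take $w\in\mathcal W$. Write $B=\bt_0+[-b_0,b_0]^d$, after a rotation if necessary, and $K=\max(1,\sup_{\bv\in B}\Vert\bv\Vert)$. Until the end of the proof of Theorem \ref{thm_main}, $c$ and $C$ denote positive constants that depend only on $B$ and may change between occurrences.

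Let $\bv$ be uniform on $B$, and let $\mathcal H$ be the complex $L^2$ space of its distribution, with norm $\Vert\cdot\Vert_B$ and \emph{bilinear} pairing $(f_1,f_2)=\E f_1(\bv)f_2(\bv)$. For $z=\omega+is\in\mathbb C$, let $g(z)\in\mathcal H$ be the function $\bv\mapsto\Psi(z\bv)$. Then $g$ is entire. Define
\begin{gather*}
\bmm=\sum_jw_j\bD_j,\qquad V=\sum_jw_j\Vert\bD_j\Vert^2,\qquad\nu=\Vert\bmm\Vert+V,\\
\bmm_z=\sum_{j:\,|z|\Vert\bD_j\Vert\le1}w_j\bD_j,\qquad v(z)=\sum_jw_j\min\left(1,|z|^2\Vert\bD_j\Vert^2\right).
\end{gather*}
The theorem is trivial if $V=0$, so assume $V>0$. Note that
\begin{equation}\label{eq_v}
V\min(1,|z|^2)\le v(z)\le V|z|^2.
\end{equation}
From $|e^{i\zeta}-1-i\zeta|\le\frac12|\zeta|^2e^{|\im\zeta|}$ and $|e^{i\zeta}-1|\le2e^{|\im\zeta|}$, we obtain for $\by\in\mathbb C^d$ and $\bt\in\R^d$ that
\begin{align}
|\Psi(\by)-i\bmm'\by|&\le\tfrac12V\Vert\by\Vert^2e^{\Vert\im\by\Vert},\label{eq_t1}\\
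|\Psi(z\bt)-iz\,\bmm_z'\bt|&\le(2+\Vert\bt\Vert^2)\,e^{\Vert\bt\Vert|s|}\,v(z).\label{eq_t2}
\end{align}
By \eqref{eq_t1} and Cauchy's estimate,
\begin{equation}\label{eq_up}
\Vert g(z)\Vert_B+\Vert dg(z)/dz\Vert_B\le C\nu(1+|z|)^2e^{K|s|}.
\end{equation}

The plan is to express the posttreatment bias as a bounded filter of finite range applied to the pretreatment errors. The next lemma gives the lower bounds on $g$ that this requires. Lemma \ref{lem_div} constructs the filter, and Lemma \ref{lem_loc} applies it.

\begin{lemma}\label{lem_low}
There are $k_2\in\mathcal H$, $\epsilon_0\in(0,\frac12]$ and $\Lambda_0\ge2$, depending only on $B$, such that $g_2=(k_2,g)$ and $g_0=(1,g)$ satisfy
\begin{enumerate}[label=(\alph*)]
\item $|g_2(z)|\ge v(z)/4$ if $|z|\le2\epsilon_0$;
\item $|g_0(z)|\ge c\,v(z)$ if $|z|\ge\Lambda_0e^{2K|s|}$;
\item $\Vert g(z)\Vert_B\ge c\,\nu\,(1+|z|)^{-C}e^{-C|s|}$ if $|z|\ge\epsilon_0$.
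\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monomials are linearly independent on $B$, so there is a real polynomial $k_2$ with $\E k_2(\bv)\bv=0$ and $\E k_2(\bv)\bv\bv'=I_d$. For $|z|\le1$, Taylor's theorem gives $|g_2(z)+z^2V/2|\le C|z|^3V$. Choose $\epsilon_0$ small and use \eqref{eq_v}.

(b) In this region $|s|\le|z|/2$, so $|\omega|\ge|z|/2$. By Lemma \ref{lem_cos} and the non-negativity of the weights,
\begin{equation}\label{eq_real}
|g_0(\omega)|\ge\sum_jw_j\E\left[1-\cos(\omega\bD_j'\bv)\right]\ge c\,v(z).
\end{equation}
With $y_j=\bD_j'\bv$, we have $g_0(z)-g_0(\omega)=\sum_jw_j\E[e^{i\omega y_j}(e^{-sy_j}-1)]$. If $|z|\Vert\bD_j\Vert\le1$, then $|sy_j|\le K$ and
$$\left|e^{i\omega y_j}(e^{-sy_j}-1)+sy_j\right|\le\left(\tfrac12e^Ks^2+|\omega s|\right)y_j^2\le C\frac{|s|}{|z|}\,|z|^2\Vert\bD_j\Vert^2.$$
If $|z|\Vert\bD_j\Vert>1$, integrate first along the segments of $B$ parallel to $\bD_j$. On each segment, $e^{-sy_j}-1$ is monotonic and bounded by $K|s|\Vert\bD_j\Vert e^{K|s|}$, and $e^{i\omega y_j}$ has frequency $|\omega|\Vert\bD_j\Vert$. Integration by parts gives
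$$\left|\E[e^{i\omega y_j}(e^{-sy_j}-1)]\right|\le C|s|e^{K|s|}/|z|.$$
Since $|s|e^{K|s|}\le e^{2K|s|}\le|z|/\Lambda_0$, the two cases together yield
$$|g_0(z)-g_0(\omega)+s\,\bmm_z'\bt_0|\le Cv(z)/\Lambda_0.$$
Averaging \eqref{eq_t2} over $B$ gives
$$|s\,\bmm_z'\bt_0|\le\frac{|s|}{|z|}\left(|g_0(z)|+Ce^{K|s|}v(z)\right)\le|g_0(z)|+Cv(z)/\Lambda_0.$$
Thus $|g_0(\omega)|\le2|g_0(z)|+Cv(z)/\Lambda_0$, with $C$ independent of $\Lambda_0$. For large $\Lambda_0$, the claim follows from \eqref{eq_real}.

(c) Let $\mathcal S$ be the maximum of $|\Psi|$ on the real cube $\omega\bt_0+[-1,1]^d$. Averaging $-\re\Psi$ over this cube and using Lemma \ref{lem_cos} gives $\mathcal S\ge cV$. The cube contains a point with $|\bmm'\by|\ge\Vert\bmm\Vert$, so \eqref{eq_t1} gives $\mathcal S\ge\Vert\bmm\Vert-CV(1+|z|)^2$. Therefore
\begin{equation}\label{eq_S}
\mathcal S\ge c\,\nu\,(1+|z|)^{-2}.
\end{equation}

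We transfer this bound to the complex set $zB$ by a standard propagation of smallness argument. Let $\Vert\cdot\Vert_2$ be the $L^2$ norm for the uniform distribution on $[-1,1]^d$, and let $\Lambda\ge\sqrt d$. By expansion in Legendre polynomials, there is $C_1=C_1(d,\Lambda)\ge1$ such that every polynomial $f_n$ of degree less than $n$ is bounded by $C_1^n\Vert f_n\Vert_2$ on the complex ball of radius $\Lambda$. Let $f$ be entire, with maximum modulus $f^*$ on the ball of radius $2C_1\Lambda$. By Cauchy's estimate, it differs from its Taylor polynomial of degree $n-1$ by at most $2(2C_1)^{-n}f^*$ on the ball of radius $\Lambda$. Hence
\begin{equation}\label{eq_prop}
\sup_{\Vert\bz\Vert\le\Lambda}|f(\bz)|\le C_1^n\Vert f\Vert_2+4\cdot2^{-n}f^*\qquad\text{for all }n\ge1.
\end{equation}

Put $h=\min(|z|,1+|s|)$, so that $\epsilon_0(1+|s|)/2\le h\le1+|s|$, and take
$$f(\bz)=\Psi\left(z\left[\bt_0+b_0h\bz/|z|\right]\right).$$
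For $\bz\in[-1,1]^d$ the bracket ranges over a subcube of $B$, so $\Vert f\Vert_2\le(|z|/h)^{d/2}\Vert g(z)\Vert_B$. The real cube defining $\mathcal S$ lies within $\sqrt d+K|s|$ of $z\bt_0$. It therefore corresponds to points with $\Vert\bz\Vert\le\Lambda$, for some $\Lambda$ that depends only on $B$. By \eqref{eq_t1}, $f^*\le C\nu(1+|z|)^2e^{C|s|}$. We can thus choose $n\le C[1+|s|+\log(1+|z|)]$ such that the last term in \eqref{eq_prop} is at most half the right-hand side of \eqref{eq_S}. Then $C_1^n\Vert f\Vert_2\ge c\nu(1+|z|)^{-2}$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem_div}
Let $A\ge0$, and let $r$ be entire with $|r(z)|\le v(z)e^{A|s|}$. There is an entire function $k:\mathbb C\to\mathcal H$ such that
$$(k(z),g(z))=r(z)\quad\text{and}\quad\Vert k(z)\Vert_B\le Ce^{(A+C)|s|},$$
where $C$ does not depend on $A$.
\end{lemma}

\begin{proof}
We construct a smooth solution and then correct it. Let $\chi_2$ be a smooth cutoff that equals one for $|z|\le\epsilon_0$ and is supported in $|z|<2\epsilon_0$. Let $\chi_0(z)=\chi\left(|\omega|/[\Lambda_0\cosh(2Ks)]\right)$, where $\chi$ is smooth, zero on $[0,3]$ and one on $[4,\infty)$. The cutoffs and their gradients are bounded by $C$, and their supports are disjoint. Parts (a) and (b) of Lemma \ref{lem_low} apply on the supports of $\chi_2$ and $\chi_0$ respectively.

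By the same lemma, $g(z)\ne0$ for $z\ne0$. There we set $\gamma=\bar g/\Vert g\Vert_B^2$, so that $(\gamma,g)=1$. Define
$$\alpha=\chi_2\frac r{g_2}k_2+\chi_0\frac r{g_0}1+(1-\chi_0-\chi_2)\,r\gamma.$$
The ratio $r/g_2$ is bounded near zero, so its singularity is removable. Hence $\alpha$ is smooth and $(\alpha,g)=r$. As $g$ and $r$ are holomorphic, $(\dbar\alpha,g)=0$.

Let $U=\{z:|z|\ge\epsilon_0,\ |\omega|\le4\Lambda_0\cosh(2Ks)\}$. Outside $U$ one of the cutoffs equals one, so $\alpha$ is holomorphic there and $\Vert\alpha\Vert_B\le Ce^{A|s|}$. On $U$ we have
\begin{equation}\label{eq_U}
1+|z|\le Ce^{2K|s|}.
\end{equation}
By \eqref{eq_v}, \eqref{eq_up} and Lemma \ref{lem_low}(c), it follows that on $U$
$$|r|\le C\nu e^{(A+C)|s|},\qquad\Vert\gamma\Vert_B+\Vert\dbar\gamma\Vert_B\le C\nu^{-1}e^{C|s|}.$$
The functions $r$, $r/g_0$ and $r/g_2$ are holomorphic where they are used, so $\dbar$ acts only on $\gamma$ and the cutoffs. Consequently $\Vert\alpha\Vert_B+\Vert\dbar\alpha\Vert_B\le Ce^{(A+C)|s|}$ on $\mathbb C$.

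For $z\in U$, define an operator on $\mathcal H$ by
$$\Xi(z)f=(\gamma,f)\,\dbar\alpha-(\dbar\alpha,f)\,\gamma,$$
and set $\Xi=0$ elsewhere. Then $\Xi g=\dbar\alpha$, $(\Xi f,f)=0$ for every $f\in\mathcal H$, and $\Vert\Xi(z)\Vert\le C\nu^{-1}e^{(A+C)|s|}$. By \eqref{eq_U}, we can choose $a=A+C$ such that
\begin{equation}\label{eq_a}
\Vert\Xi(\zeta)\Vert\,e^{(2-a)|\im\zeta|}\le C\nu^{-1}(1+|\zeta|)^{-5}\qquad\text{for all }\zeta\in\mathbb C.
\end{equation}
Integrating with respect to area, let
$$W(z)=\frac1\pi\int_U\frac{\Phi(z,\zeta)}{z-\zeta}\,\Xi(\zeta)\,d^2\zeta,\qquad\Phi(z,\zeta)=\left[\frac{\sin(z-\zeta)}{z-\zeta}\right]^2e^{ia\,\mathrm{sgn}(\im\zeta)(\zeta-z)}.$$
From $|\sin\xi/\xi|\le2e^{|\im\xi|}/(1+|\xi|)$ and $1+|z|\le(1+|z-\zeta|)(1+|\zeta|)$, we have
$$|\Phi(z,\zeta)|\le4\,\frac{(1+|\zeta|)^2}{(1+|z|)^2}\,e^{(a+2)|s|}e^{(2-a)|\im\zeta|}.$$
The integral of $|z-\zeta|^{-1}(1+|\zeta|)^{-3}$ over the plane is bounded uniformly in $z$. By \eqref{eq_a}, the integral defining $W$ converges absolutely, and
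\begin{equation}\label{eq_W}
\Vert W(z)\Vert\le C\nu^{-1}(1+|z|)^{-2}e^{(a+2)|s|}.
\end{equation}
Since $\Phi$ is entire in $z$ and $\Phi(\zeta,\zeta)=1$, we have $\dbar W=\Xi$ in the sense of distributions. Moreover, $(W(z)f,f)=0$ for every $f$, because each $\Xi(\zeta)$ has this property.

Set $k=\alpha-Wg$. Then $(k,g)=r$ and $\dbar k=\dbar\alpha-\Xi g=0$. The required bound follows from \eqref{eq_up} and \eqref{eq_W}, in which the factors $\nu$ and $(1+|z|)^2$ cancel. Finally, $k$ agrees almost everywhere with an entire function, which satisfies the identity and the bound by continuity.
\end{proof}

\begin{lemma}\label{lem_loc}
Let $r(z)=\sum_nc_ne^{ih_nz}$ be a finite sum with real $h_n$. Suppose that $r=(k,g)$ for an entire $k$ with $\Vert k(z)\Vert_B\le be^{a|s|}$. If $q$ has overlap $(\kappa,a+1)$, then
$$\Big\Vert\sum_nc_nG(\cdot+h_n)\Big\Vert_q\le b\sqrt\kappa\,M(w).$$
\end{lemma}

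\begin{proof}
For a measurable set $I\subset\R$, let $I^+$ be the set of points at distance less than $a+1$ from $I$. We claim that
\begin{equation}\label{eq_loc}
\int_I\Big|\sum_nc_nG(x+h_n)\Big|^2dx\le b^2\int_{I^+}\Vert R_w(x,\cdot)\Vert_B^2\,dx.
\end{equation}
By monotone convergence we may take $I$ bounded. Both sides then involve $G$ on a bounded set only, so we may assume $G\in L^2(\R)$.

Define $\mathcal K:L^2(\R;\mathcal H)\to L^2(\R)$ by $\widehat{\mathcal Kf}(\omega)=(k(\omega),\hat f(\omega))$. By Plancherel's theorem, $\Vert\mathcal K\Vert\le b$. The function $f(x)=R_w(x,\cdot)$ has $\hat f=\hat Gg$, so $\mathcal Kf=\sum_nc_nG(\cdot+h_n)$.

If $f_1$ is supported in $[-\frac12,\frac12]$, then $(k(z),\hat f_1(z))$ is entire, $O(e^{(a+1/2)|z|})$ and square integrable on $\R$. By the Paley--Wiener theorem, $\mathcal Kf_1$ is supported in $[-a-\frac12,a+\frac12]$. The corresponding statement holds for every unit interval, since $\mathcal K$ commutes with translations. Split the restriction of $f$ to the complement of $I^+$ into pieces supported on unit intervals. The interval of each non-zero piece is at distance at least $a$ from $I$, so the image of the piece vanishes almost everywhere on $I$. Thus $\mathcal Kf=\mathcal K(f1_{I^+})$ on $I$, which proves \eqref{eq_loc}.

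Now take $I=\{q>y\}$. Overlap gives $I^+\subset\{\kappa p>y\}$. Integrating \eqref{eq_loc} over $y>0$ and using Assumption \ref{as_pre},
$$\Big\Vert\sum_nc_nG(\cdot+h_n)\Big\Vert_q^2\le b^2\kappa\int\Vert R_w(x,\cdot)\Vert_B^2\,p(x)\,dx\le b^2\kappa M(w)^2.$$
\end{proof}

\subsection*{Proofs of the results in the text}

\begin{proof}[Proof of Theorem \ref{thm_main}]
For $\bt\in\R^d$, let $k_{\bt}(\bv)=\bt'(\E\bv\bv')^{-1}\bv$. Then $\E k_{\bt}(\bv)\bv=\bt$, and $|k_{\bt}|\le C\Vert\bt\Vert$ on $B$. Apply \eqref{eq_t2} at $\bt$ and at $\bv$. The linear terms cancel, leaving
$$\left|\Psi(z\bt)-(k_{\bt},g(z))\right|\le C(1+\Vert\bt\Vert)^2e^{(K+\Vert\bt\Vert)|s|}v(z).$$
Apply Lemma \ref{lem_div} to a multiple of this difference, and add $k_{\bt}$ to the solution. We obtain $\Psi(z\bt)=(k(z),g(z))$ with
$$\Vert k(z)\Vert_B\le C(1+\Vert\bt\Vert)^2e^{(C+\Vert\bt\Vert)|s|}.$$
Lemma \ref{lem_loc} with $r(z)=\Psi(z\bt)$ gives \eqref{eq_main}.

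Next let $|h|\le1$ and $r_2(z)=V(e^{ihz}-2+e^{-ihz})$. By \eqref{eq_v}, $|r_2(z)|\le4v(z)e^{|s|}$. Lemmas \ref{lem_div} and \ref{lem_loc} give $S_2V\le C\sqrt\kappa M(w)$.

Finally, suppose that $\bmm\ne0$, and let $\boldsymbol e=\bmm/\Vert\bmm\Vert$. Since $|e^{i\zeta}-1-i\zeta|\le2\min(|\zeta|,|\zeta|^2)e^{|\im\zeta|}$ and $\Vert\bD_j\Vert\le1$,
$$\big|(k_{\boldsymbol e},g(z))-iz\Vert\bmm\Vert\big|\le C\max(1,|z|)\,e^{K|s|}v(z).$$
The entire function $\eta(z)=(e^{ihz}-1)/(iz)$ is bounded by $2e^{|s|}/\max(1,|z|)$. Hence $r_1(z)=\Vert\bmm\Vert(e^{ihz}-1)$ satisfies
$$|r_1(z)-(\eta(z)k_{\boldsymbol e},g(z))|\le Ce^{(K+1)|s|}v(z).$$
By Lemma \ref{lem_div}, $r_1=(k,g)$ with $\Vert k\Vert_B\le Ce^{C|s|}$, and Lemma \ref{lem_loc} gives $S_1\Vert\bmm\Vert\le C\sqrt\kappa M(w)$. Taking $C_B$ and $L_B$ large enough for the three applications proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_flat}]
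Here $\bv\sim P$ and $C$ is universal. The function $k(\bv)=1+(\bt-\bar\bt)'\Omega^+(\bv-\bar\bt)$ satisfies $\E k=1$, $\E k(\bv)\bv=\bt$ and $\E k^2=\ell^2$. For $\by\in\R^d$, consider $|e^{i\by'\bt}-\E k(\bv)e^{i\by'\bv}|$. It is at most $1+\ell$. If we expand the exponentials around $\bar\bt$, the constant and linear terms cancel, so it is also at most
$$\tfrac12[\by'(\bt-\bar\bt)]^2+\tfrac12\E\left\{|k(\bv)|\,[\by'(\bv-\bar\bt)]^2\right\}\le C\ell^2\,\by'\Omega\by,$$
by the Cauchy--Schwarz inequality and the bound on the fourth moment. By Lemma \ref{lem_cos}, it is therefore at most $C\ell^2\,\E[1-\cos(\by'\bv)]$. Put $\by=\omega\bD_j$, multiply by $w_j\ge0$ and sum:
$$|\Psi(\omega\bt)|\le|\E k(\bv)\Psi(\omega\bv)|+C\ell^2\,|\re\E\Psi(\omega\bv)|\le C_0\ell^2\left[\E|\Psi(\omega\bv)|^2\right]^{1/2}.$$
For bounded monotonic $G$, the function $R_w(\cdot,\bt)$ is bounded and integrable, and its Fourier transform is $\Psi(\omega\bt)(i\omega)^{-1}\int e^{-i\omega x}dG(x)$. Plancherel's theorem completes the proof.
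\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_est}]
Let $Q(w)$ denote the right-hand side of \eqref{eq_Q}. For weights that add up to one, $\hat Q(w)=w'\hat\Gamma w$, so
\begin{equation}\label{eq_dev}
|\hat Q(w)-Q(w)|\le\hat\rho\,\Big(\sum_j|w_j|\Big)^2.
\end{equation}
Let $w\in\mathcal W$ be computed from the pretreatment outcomes. Conditioning on these outcomes and on $\bt_t$, Assumption \ref{as_post} and Theorem \ref{thm_main} give
$$\E R_w(x_t,\bt_t)^2\le\E\sup_{\Vert\bt\Vert\le\bar K}\Vert R_w(\cdot,\bt)\Vert_q^2\le C^*\E M(w)^2.$$
By \eqref{eq_dev}, $M(w)^2\le\hat Q(w)-\sigma_1^2+\hat\rho$, which proves the first part.

Conditional on the time effects and the pretreatment outcomes, the $u_{jt}$ are independent with mean zero. Together with \eqref{eq_error}, this gives the first inequality of the second part. For any $w\in\mathcal W$, Theorem \ref{thm_main}, \eqref{eq_dev} and the definition of $\hat w$ give
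$$\frac{\mathcal R(\hat w)}{C^*}\le M(\hat w)^2+\underline\sigma^2\Vert\hat w\Vert^2\le Q(\hat w)-\sigma_1^2\le Q(w)-\sigma_1^2+2\hat\rho\le M(w)^2+\bar\sigma^2\Vert w\Vert^2+2\hat\rho.$$
Taking expectations proves the second inequality. Under the conditions of the third part, $M(w)^2\le\sup_{\Vert\bt\Vert\le\bar K}\Vert R_w(\cdot,\bt)\Vert_q^2$, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_rate}]
For small $h$, the distribution of $\bD_j$ is a mixture that places probability $ch^d$ on the uniform distribution on the ball of radius $h$ around zero, for a fixed $c>0$. Give equal weights to the $n$ control units drawn from this component, or all the weight to unit 2 if $n=0$. As $n$ is binomial, $\E\Vert w\Vert^2$ and $\Pr(n=0)$ are $O(1/(Jh^d))$. In all three cases $M(w)$ is bounded when $n=0$.

Let $n\ge1$. In the first two cases,
$$M(w)\le\bar K\sup|G'|\,\Big\Vert\sum_jw_j\bD_j\Big\Vert+\bar K^2h^2\sup|G''|,$$
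and $\E(\Vert\sum_jw_j\bD_j\Vert^2\mid n)\le h^2/n$. In the third case, $|R_w(x,\bt)|\le|G(x+\bar Kh)-G(x-\bar Kh)|$, whose square has integral $O(h)$. The expected minimum in the second part of Theorem \ref{thm_est} is thus of order at most $1/(Jh^d)$ plus $0$, $h^4$ and $h$ respectively. Take $h$ fixed, $h=J^{-1/(d+4)}$ and $h=J^{-1/(d+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_neg}]
Fix an even real Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and zero outside $[-2,2]$, and let $\bar K=100\pi\int\varphi^2$. Let $J=2n$ and $H_1=0$, and relabel the control units so that $\Delta_j=(j-\frac12)/n$ for $1-n\le j\le n$. Let $\delta_t$ be standard logistic and $\varepsilon_{it}$ uniform on $[-1,1]$. Let $\theta_t$ be uniform on $[-1,1]$ before the treatment and on $[-\bar K,\bar K]$ afterwards. All these variables are independent. Let $\omega$ be the smallest number above $J^{\epsilon/(4l+4)}$ with $\sin\omega=1$, and set
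$$F(x)=x+\tfrac12\omega^{-l}\sin(\omega x),\quad\text{so that}\quad G(x)=x+\eta\sin(\omega x),\quad\eta=\tfrac12\omega^{-l-1}.$$
The derivatives of $F$ satisfy the stated bounds, and the conditional variances of the $u_{it}$ therefore lie in $[\frac1{12},\frac34]$. The assumptions hold with $B=[-1,1]$, $D=1$, $p$ and $q$ equal to the logistic density, and $\kappa=e^{L_B+\bar K}$. The pretreatment differences $Y_{jt}-Y_{1t}$ are bounded, so $\rho=O(\sqrt{\log J/J^3})$.

Equal weights on the units with $|\Delta_j|\le J^{-1/5}$ have $M(w)^2+\Vert w\Vert^2=O(J^{-4/5})$, by symmetry and $|G''|\le\frac12$. The first part now follows from Theorem \ref{thm_est}.

For weights that add up to one, write $\phi_w(\theta)=\sum_jw_je^{i\omega\Delta_j\theta}$. Then
\begin{equation}\label{eq_R}
R_w(x,\theta)=\theta\sum_jw_j\Delta_j+\eta\,\im\left[e^{i\omega x}\left(\phi_w(\theta)-1\right)\right].
\end{equation}
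Let $h=\omega/n$, which tends to zero, and extend the definition of $\Delta_j$ to all integers $j$. For large $J$, the Poisson summation formula gives
$$\sum_{j\in\mathbb Z}h\,\varphi(\omega\Delta_j)e^{i\omega\Delta_j\theta}=1\qquad\text{for }|\theta|\le1.$$
The terms with $|\Delta_j|>1$ have an absolute sum that decays faster than any power of $\omega$, and hence is $O(1/J)$. Let $w^0$ be the weights proportional to $\varphi(\omega\Delta_j)$ on the $J$ control units, normalised to add up to one. By symmetry and \eqref{eq_R}, $M(w^0)=O(1/J)$. Also, $\Vert w^0\Vert^2=(1+o(1))\,h\int\varphi^2$.

The event $\{J\hat\rho\le1/24\}$ has probability approaching one. On this event, \eqref{eq_dev} gives $|\hat Q(w)-Q(w)|\le\Vert w\Vert^2/24$. Comparing the objective at $\tilde w$ and at $w^0$,
$$M(\tilde w)^2+\left(\tfrac1{24}+b\right)\Vert\tilde w\Vert^2\le M(w^0)^2+(1+b)\Vert w^0\Vert^2.$$
For $b=0$ we obtain $M(\tilde w)^2=O(\omega/J)$, which proves the third part. For every $b\ge0$ and large $J$, we obtain $\Vert\tilde w\Vert^2\le25h\int\varphi^2$. By Parseval's identity,
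$$\int_{-\bar K}^{\bar K}|\phi_{\tilde w}(\theta)|^2d\theta\le\int_{-\pi/h}^{\pi/h}|\phi_{\tilde w}(\theta)|^2d\theta=\frac{2\pi}h\Vert\tilde w\Vert^2\le\frac{\bar K}2.$$
The posttreatment mean of $|\phi_{\tilde w}(\theta_t)|^2$ is thus at most $1/4$, and that of $|\phi_{\tilde w}(\theta_t)-1|^2$ is at least $1/4$. The covariance matrix of $(\cos\omega x_t,\sin\omega x_t)$ tends to $I_2/2$ by the Riemann--Lebesgue lemma. For large $J$, the variance of \eqref{eq_R} over $x_t$ is therefore at least $\eta^2|\phi_w(\theta)-1|^2/4$. On our event, the conditional mean of $R_{\tilde w}(x_t,\theta_t)^2$ is then at least $\eta^2/16$. Since $\eta^2$ is of order $J^{-\epsilon/2}$, the second part follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_neg}]
Write $w=w^+-w^-$, and apply \eqref{eq_main} to each part. As $M$ is a seminorm, $M(w^+)+M(w^-)\le M(w)+2M(w^-)$. By \eqref{eq_Q}, the misfit of control unit $j$ alone is at most $d_j$, so $M(w^-)\le\sum_jw_j^-d_j$.
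\end{proof}

\end{appendices}

\end{document}
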